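# A short proof of the functional Bahadur representation for sparse functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Sang and Qin (2023) base two-sample inference for sparse functional data on a functional Bahadur representation of the smoothing spline mean estimator. We give a short proof of this representation, under weaker assumptions and with a smaller remainder. Because the Sobolev space is closed under multiplication, the effect of the random design is carried by a single sample mean, which is bounded by the same variance calculation as the noise. No eigenfunction, maximal inequality, random operator or fixed point argument is needed. We also recover the pointwise limit theorems, and show by an example that the weak convergence in $C[0,1]$ claimed in that paper does not hold.

**Keywords:** Bahadur representation, Banach algebra, reproducing kernel Hilbert space, smoothing spline.

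## 1. Introduction

Functional data analysis treats the repeated measurements on a subject as noisy values of one random curve; see Ramsay and Silverman (2005). Densely observed curves can be smoothed one at a time. When each subject has only a few measurements, the mean function must be estimated from the pooled sample. Yao, Müller and Wang (2005) did this by local linear smoothing, and Cai and Yuan (2011) obtained minimax rates with smoothing splines.

A smoothing spline depends on the observation times in a complicated way, so its distribution theory usually starts from a linear approximation (Cox and O'Sullivan, 1990). Shang and Cheng (2013) formulated one in a reproducing kernel Hilbert space (RKHS) and called it the *functional Bahadur representation* (FBR). Zhang, Sang and Qin (2023), hereafter ZSQ, established an FBR for sparse functional data. This is their Theorem 3.1, on which all their later theorems rest. Their proof requires a uniformly bounded eigenbasis, an entropy-based maximal inequality imported from Shang and Cheng (2013), and a preliminary consistency result obtained from two contraction mappings. Mostafaiy and Dawood (2026) treat convex losses by localization and a uniform expansion of the criterion, and give further references for sparse data.

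Other routes are known for independent observations. The operator method (Smale and Zhou, 2007; Caponnetto and De Vito, 2007) applies concentration inequalities to the empirical covariance operator in Hilbert–Schmidt norm. Singh and Vijaykumar (2023) combine it with a resolvent expansion to linearize kernel ridge regression. Yang, Bhattacharya and Pati (2017) obtain a sup-norm expansion under conditions on the eigenfunctions.

The work closest to ours is Eggermont and LaRiccia (2006). Their Lemma 1 bounds the noise term by a variance calculation. Their Lemmas 3 and 4 write the difference between the empirical and true design distributions as an inner product, and apply it to a product of two functions. We use both ideas. However, they measure the product in the Sobolev space $W^{1,1}$. This requires sup-norm bounds on a random function and its derivative, which they derive from Green's function estimates and a uniform-in-bandwidth theorem for kernel estimators.

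Our simplification is to measure the product in the RKHS itself. Let $e$ be the estimation error and $r$ the remainder in the FBR. The normal equation gives

$$\|r\|^2=-\langle\zeta,\,er\rangle ,$$

where $\zeta$ is a centered average of kernel functions and $er$ is the ordinary product. A product inequality then bounds $\|r\|$ in terms of $\|\zeta\|\,\|e\|$, and the variance calculation needed for the noise also bounds $\|\zeta\|$. The design thus needs no separate probabilistic analysis, and consistency comes out of the same inequality.

Section 2 describes the model and the estimator. Section 3 states the FBR and its consequences, and shows that the weak convergence theorem of ZSQ holds only for finite-dimensional distributions. Section 4 concludes. The proofs are in the appendices, with the entire proof of the FBR in Appendices A and B.

## 2. Model and Estimation

### 2.1. Problem Setup

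The two groups are independent and are smoothed separately, so we describe one group and add a group index only when comparing them. We observe

$$Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,N_i. \tag{1}$$

The curves $X_i$, times $T_{ij}$, errors $\varepsilon_{ij}$ and counts $N_i\ge1$ are mutually independent copies of $X$, $T$, $\varepsilon$ and $N$, respectively. The process $X$ on $\mathcal T=[0,1]$ has mean function $\mu$ and covariance function $c$. We write

$$M=\sum_{i=1}^nN_i\ge n,\qquad \eta_{ij}=Y_{ij}-\mu(T_{ij}),$$

and $\sum_{i,j}$ for the sum over all $M$ observations.

### 2.2. Estimation of Mean Functions

Fix an integer $m\ge1$. Let $\mathcal H$ be the Sobolev space of functions on $\mathcal T$ with $f,\dots,f^{(m-1)}$ absolutely continuous and $f^{(m)}\in L_2$. Put $J(f,g)=\int_0^1f^{(m)}g^{(m)}$. The estimator is

$$\hat\mu_\lambda=\operatorname*{argmin}_{f\in\mathcal H}\Big[\frac1{2M}\sum_{i,j}\{Y_{ij}-f(T_{ij})\}^2+\frac\lambda2J(f,f)\Big]. \tag{2}$$

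The minimizer exists and is unique when there are at least $m$ distinct times (Wahba, 1990). We set $h=\lambda^{1/(2m)}$ and assume $0<h\le1$ throughout.

## 3. Theoretical Properties

After listing the assumptions, we give two lemmas in Section 3.2 and the FBR in Section 3.3. Sections 3.4 and 3.5 concern limit distributions. The letter $C$ denotes constants that do not depend on $n$ or $h$.

### 3.1. General Assumptions

**Assumption 1.** The time $T$ has a density $\pi$ that is bounded above and bounded away from zero on $\mathcal T$.

**Assumption 2.** $\mathbb E\varepsilon=0$, $\mathbb E\varepsilon^2<\infty$ and $\mathbb EN^2<\infty$.

**Assumption 3.** $\mu\in\mathcal H$ and $\sup_tc(t,t)<\infty$.

Assumptions 1 and 2 are contained in Assumptions 1–3 of ZSQ. Assumption 3 follows, as they note, from their Assumption 4 that $\mathbb EJ(X,X)<\infty$. Indeed, $X$ differs from its Taylor polynomial of degree $m-1$ by at most $J(X,X)^{1/2}$. Interpolation at $m$ fixed points shows that the coefficients of this polynomial have finite variance, so $c$ is bounded. Taking expectations in Taylor's formula gives $\mu\in\mathcal H$.

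### 3.2. Reproducing Kernel Hilbert Space

As in ZSQ, we equip $\mathcal H$ with the inner product

$$\langle f,g\rangle=V(f,g)+\lambda J(f,g),\qquad V(f,g)=\mathbb E\{f(T)g(T)\},$$

and its norm $\|\cdot\|$. This makes $\mathcal H$ an RKHS. Define $K_t\in\mathcal H$ and $W_\lambda\mu\in\mathcal H$ by

$$\langle K_t,f\rangle=f(t),\qquad\langle W_\lambda\mu,f\rangle=\lambda J(\mu,f),\qquad f\in\mathcal H .$$

It is classical that $\mathcal H$ is closed under multiplication (Adams and Fournier, 2003). The first lemma records how the constant depends on $h$.

**Lemma 3.1.** *Under Assumption 1, there is a constant $C_0$, depending only on $m$ and $\pi$, such that $A=C_0h^{-1/2}$ satisfies*

$$\|fg\|\le A\|f\|\,\|g\|\quad\text{and}\quad\|K_t\|\le A\qquad\text{for all }f,g\in\mathcal H,\ t\in\mathcal T .$$

The data enter the proof through two averages, one for the noise and one for the design:

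$$\xi=\frac1M\sum_{i,j}\eta_{ij}K_{T_{ij}},\qquad\zeta=\frac1M\sum_{i,j}(K_{T_{ij}}-1).$$

Here $1$ is the constant function. Constants are not penalized, so $\langle1,f\rangle=\mathbb Ef(T)$. Hence, for every $f\in\mathcal H$,

$$\frac1M\sum_{i,j}f(T_{ij})=\int_0^1f\pi+\langle\zeta,f\rangle. \tag{3}$$

In the language of Gretton et al. (2012), $\zeta$ is the difference between the mean embeddings of the empirical and true design distributions.

**Lemma 3.2.** *Under Assumptions 1–3, $\mathbb E\|\xi\|^2+\mathbb E\|\zeta\|^2\le C/(nh)$.*

### 3.3. Functional Bahadur Representation

The gradient of the criterion (2) at $\mu$ is $S_{M,\lambda}(\mu)=W_\lambda\mu-\xi$. Put

$$d_n=h^m+(nh)^{-1/2},\qquad b_n=n^{-1/2}h^{-1}d_n .$$

**Theorem 3.1** (functional Bahadur representation). *Let Assumptions 1–3 hold and let $nh^2\to\infty$. Then $\|\hat\mu_\lambda-\mu\|=O_p(d_n)$ and*

$$\|\hat\mu_\lambda-\mu+S_{M,\lambda}(\mu)\|=O_p(b_n).$$

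**Remark 3.1.** This contains both Lemma 3.5 and Theorem 3.1 of ZSQ. They assume $h\to0$ and $nh^{3-1/(2m)}/\log\log n\to\infty$, which implies $nh^2\to\infty$. Their bound on the remainder is

$$a_n=n^{-1/2}h^{-(6m-1)/(4m)}d_n(\log\log n)^{1/2},$$

and

$$b_n/a_n=h^{(2m-1)/(4m)}(\log\log n)^{-1/2}\to0 .$$

We do not need their Assumption 5, which postulates a uniformly bounded basis $\{\phi_v\}$ of $\mathcal H$ with $V(\phi_u,\phi_v)=\delta_{uv}$, $J(\phi_u,\phi_v)=\gamma_v\delta_{uv}$ and $\gamma_v\asymp v^{2m}$.

### 3.4. Pointwise Asymptotic Distribution

Let $\mu_b=\mu-W_\lambda\mu$, and define

$$\Theta_i(t)=\sum_{j=1}^{N_i}\eta_{ij}K_t(T_{ij}),\qquad\mathcal S_i(t,s)=\mathbb E\{\Theta_i(t)\Theta_i(s)\mid N_i\}.$$

When the basis in Remark 3.1 exists, substituting $K_t=\sum_v\phi_v(t)\phi_v/(1+\lambda\gamma_v)$ gives the series by which ZSQ define $\mathcal S_i$.

**Assumption 4.** $\mathbb EN^4$, $\mathbb E\varepsilon^4$ and $\sup_t\mathbb E\{X(t)-\mu(t)\}^4$ are finite.

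**Theorem 3.2.** *Let Assumptions 1–4 hold, with $h\to0$ and $b_n=o(n^{-1/2})$. Fix $t_1,\dots,t_q\in\mathcal T$, and suppose that*

$$C_Z(t,s)=\lim_{n\to\infty}h\sum_{i=1}^n\mathbb E\Big\{\frac n{M^2}\mathcal S_i(t,s)\Big\} \tag{4}$$

*exists for $t,s\in\{t_1,\dots,t_q\}$. Then the vector with entries $(nh)^{1/2}\{\hat\mu_\lambda(t_l)-\mu_b(t_l)\}$ converges in distribution to a centered normal vector with covariances $C_Z(t_l,t_{l'})$.*

**Corollary 3.1.** *Suppose that two independent groups $g=1,2$ satisfy the conditions of Theorem 3.2 at a point $t$, with limiting variances $\sigma_{g,t}^2>0$ and with $(n_gh_g)^{1/2}(W_{\lambda_g}\mu_g)(t)\to0$. Then, as $n_1,n_2\to\infty$,*

$$\Big(\frac{\sigma_{1,t}^2}{n_1h_1}+\frac{\sigma_{2,t}^2}{n_2h_2}\Big)^{-1/2}\big\{(\hat\mu_{\lambda_1}-\hat\mu_{\lambda_2})(t)-(\mu_1-\mu_2)(t)\big\}\xrightarrow{d}N(0,1).$$

**Remark 3.2.** These results contain Theorems 3.2 and 3.3 of ZSQ. Their Assumption 6, which includes exponential moments, implies our Assumption 4, and their condition $a_n=o(n^{-1/2})$ implies $b_n=o(n^{-1/2})$. To remove the bias, they assume

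$$\sum_v\gamma_v^2V(\mu,\phi_v)^2<\infty\quad\text{and}\quad nh^{4m}\to0. \tag{5}$$

The first condition gives $|J(\mu,f)|\le C\|f\|$ by the Cauchy–Schwarz inequality. Hence $|W_\lambda\mu(t)|=\lambda|J(\mu,K_t)|\le Ch^{2m-1/2}$, which is $o\{(nh)^{-1/2}\}$ by the second.

### 3.5. Weak Convergence

Theorem 3.4 of ZSQ asserts that $\mathbb S_n=(nh)^{1/2}(\hat\mu_\lambda-\mu)$ converges weakly in $C[0,1]$ to a centered Gaussian process with covariance $C_Z$. Its hypotheses are those of their pointwise theorem, the existence of (4) for all $t$ and $s$, condition (5), and upper bounds on the Fourier coefficients of $c$ (their Assumption 7).

Theorem 3.2 and Remark 3.2 prove convergence of the finite-dimensional distributions under these hypotheses. Tightness, however, can fail.

**Proposition 3.1.** *Let $m=2$, $N\equiv2$, $X\equiv0$, $\varepsilon\sim N(0,1)$ and $h=n^{-1/5}$, and let $T$ be uniform. Then all hypotheses of Theorem 3.4 of ZSQ hold, but $\mathbb S_n$ has no weak limit in $C[0,1]$.*

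The reason is that the values of $\mathbb S_n$ at distinct points are asymptotically independent. Stupfler (2016) studied the same obstruction for kernel density estimators. Two independent copies of the example, with $n_1=n_2$, also contradict the two-sample Theorem 3.5 of ZSQ.

**Remark 3.3.** The tightness argument of ZSQ uses, in their Lemma F.3, a bound on $\phi_v'$ that is uniform in $v$. No such bound exists, since the Arzelà–Ascoli theorem would then give a uniformly convergent subsequence of an orthonormal sequence. Proposition 3.1 does not show that their global bootstrap test has the wrong level, only that it needs a different justification.

## 4. Concluding Remarks

The FBR for sparse functional data follows from the normal equation, one product inequality and one variance calculation. The last of these permits arbitrary dependence among the observation times of a subject, provided that each has density $\pi$.

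The argument relies on the squared loss, so it does not cover the general likelihoods of Shang and Cheng (2013). Nor do we claim that $b_n$ is optimal. For independent observations, the heavier tools of Eggermont and LaRiccia (2006) give $(nh)^{-1/2}$, up to logarithms, in place of our factor $n^{-1/2}h^{-1}$.

## Appendix A: Proofs for the Lemmas in Section 3

*Proof of Lemma 3.1.* For an interval $I$ of length $\ell$, put

$$\|f\|_I^2=\int_If^2+\ell^{2m}\int_I(f^{(m)})^2 .$$

First take $I=\mathcal T$, and let $p$ be the Taylor polynomial of $f$ at $0$ of degree $m-1$. Repeated integration gives $\|(f-p)^{(j)}\|_{\sup}\le\|f\|_{\mathcal T}$ for $0\le j<m$. In particular, $\|p\|_{L_2}\le2\|f\|_{\mathcal T}$. All norms on the polynomials of degree less than $m$ are equivalent, so

$$\|f^{(j)}\|_{\sup}\le C\|f\|_{\mathcal T},\qquad0\le j<m. \tag{A.1}$$

In $fg$, and in each term of Leibniz's formula for $(fg)^{(m)}$, at most one factor is a derivative of order $m$. Thus (A.1) gives $\|fg\|_{\mathcal T}\le C\|f\|_{\mathcal T}\|g\|_{\mathcal T}$. An affine change of variable turns this into

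$$\|fg\|_I^2\le C\ell^{-1}\|f\|_I^2\|g\|_I^2 .$$

Now cut $\mathcal T$ into $\lceil1/h\rceil$ intervals of equal length $\ell\in[h/2,h]$. By Assumption 1, $C^{-1}\|f\|^2\le\sum_I\|f\|_I^2\le C\|f\|^2$. Summing over the intervals, we obtain

$$\|fg\|^2\le Ch^{-1}\sum_I\|f\|_I^2\|g\|_I^2\le C_0^2h^{-1}\|f\|^2\|g\|^2 .$$

Finally, $\|K_t\|^4=K_t(t)^2=\langle K_t,K_t^2\rangle\le A\|K_t\|^3$, so $\|K_t\|\le A$. ∎

*Proof of Lemma 3.2.* Let $Z_{ij}$ be either $\eta_{ij}K_{T_{ij}}$ or $K_{T_{ij}}-1$. In both cases $Z_{ij}$ is centered, because $\mathbb E(\eta_{ij}\mid T_{ij})=0$ and $\mathbb EK_T=1$. Also $\mathbb E\|Z_{ij}\|^2\le C/h$ by Lemma 3.1, since $\mathbb E\eta_{ij}^2<\infty$ and $\|1\|=1$.

The sums $\sum_{j\le N_i}Z_{ij}$ are therefore centered, and they are i.i.d. over $i$. Using $M\ge n$, and then the Cauchy–Schwarz inequality within a subject, we get

$$\mathbb E\Big\|\frac1M\sum_{i,j}Z_{ij}\Big\|^2\le\frac1n\,\mathbb E\Big\|\sum_{j\le N_1}Z_{1j}\Big\|^2\le\frac{\mathbb EN^2}n\,\mathbb E\|Z_{11}\|^2\le\frac C{nh}.\qquad∎$$

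## Appendix B: Proof of Theorem 3.1

Write $e=\hat\mu_\lambda-\mu$, $S=S_{M,\lambda}(\mu)$ and $r=e+S$. The derivative of the criterion (2) at $\hat\mu_\lambda$ vanishes in every direction $g\in\mathcal H$. Applying (3) to the product $eg$, we find

$$0=\frac1M\sum_{i,j}e(T_{ij})g(T_{ij})+\lambda J(e,g)+\langle S,g\rangle=\langle\zeta,eg\rangle+\langle r,g\rangle .$$

Take $g=r$. By Lemma 3.1, $\|r\|^2=-\langle\zeta,er\rangle\le A\|\zeta\|\,\|e\|\,\|r\|$, so

$$\|r\|\le\delta\|e\|,\qquad\text{where }\delta=A\|\zeta\| .$$

If $\delta\le1/2$, then $\|e\|\le\|S\|+\|r\|\le\|S\|+\|e\|/2$, and therefore

$$\|e\|\le2\|S\|,\qquad\|r\|\le2\delta\|S\|. \tag{B.1}$$

Lemma 3.2 and Markov's inequality give $\delta=O_p(n^{-1/2}h^{-1})=o_p(1)$ and $\|\xi\|=O_p\{(nh)^{-1/2}\}$. The Cauchy–Schwarz inequality gives $\lambda|J(\mu,f)|\le h^mJ(\mu,\mu)^{1/2}\|f\|$, so $\|W_\lambda\mu\|\le Ch^m$. Hence $\|S\|=O_p(d_n)$, and (B.1) holds with probability tending to one. Both claims follow. ∎

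## Appendix C: Proofs of Theorem 3.2 and Corollary 3.1

*Proof of Theorem 3.2.* The condition $b_n=o(n^{-1/2})$ implies $nh^3\to\infty$, so Theorem 3.1 applies. Thus $\hat\mu_\lambda-\mu_b=\xi+r$ with $\|r\|=o_p(n^{-1/2})$.

Fix real numbers $\beta_1,\dots,\beta_q$, and put

$$k=\sum_l\beta_lK_{t_l},\qquad\sigma^2=\sum_{l,l'}\beta_l\beta_{l'}C_Z(t_l,t_{l'}),\qquad U_i=h^{1/2}\sum_{j\le N_i}\eta_{ij}k(T_{ij}).$$

Lemma 3.1 gives $V(k,k)\le\|k\|^2\le C/h$ and $\|k\|_{\sup}\le A\|k\|\le C/h$. In particular, $(nh)^{1/2}\langle k,r\rangle=o_p(1)$, and so

$$(nh)^{1/2}\sum_l\beta_l\{\hat\mu_\lambda(t_l)-\mu_b(t_l)\}=\frac nM\cdot\frac1{\sqrt n}\sum_{i=1}^nU_i+o_p(1). \tag{C.1}$$

For each $n$, the $U_i$ are i.i.d. and centered. Since $\mathbb E(\eta_{ij}^4\mid T_{ij})\le C$, Hölder's inequality gives

$$\mathbb E(U_1^2\mid N_1)\le ChN_1^2V(k,k)\le CN_1^2,\qquad\mathbb EU_1^4\le Ch^2\|k\|_{\sup}^2V(k,k)\le C/h .$$

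By (4) and the symmetry between subjects,

$$\mathbb E\{(n/M)^2\,\mathbb E(U_1^2\mid N_1)\}\to\sigma^2 .$$

The left side differs from $\mathbb EU_1^2/(\mathbb EN)^2$ by at most $C\,\mathbb E\{N_1^2\,|(n/M)^2-(\mathbb EN)^{-2}|\}$. This tends to zero by dominated convergence, because $n/M\le1$ and $n/M\to1/\mathbb EN$ almost surely. Hence $\mathbb EU_1^2\to(\mathbb EN)^2\sigma^2$.

Moreover, $n^{-1}\mathbb EU_1^4\le C/(nh)\to0$. Lyapunov's theorem, or Chebyshev's inequality if $\sigma=0$, now shows that (C.1) converges to $N(0,\sigma^2)$. The Cramér–Wold device completes the proof. ∎

*Proof of Corollary 3.1.* The statistic has the form $w_1G_1-w_2G_2$, where $G_1$ and $G_2$ are independent and asymptotically standard normal, and the nonrandom weights satisfy $w_1^2+w_2^2=1$. Every subsequence has a further subsequence along which the weights converge, and along it the limit is $N(0,1)$. ∎

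## Appendix D: Proof of Proposition 3.1

**Part 1: the hypotheses other than (4).** The density and moment assumptions of ZSQ are immediate, and their Assumption 7 holds because $c=0$. For the uniform density, a basis with the properties listed in Remark 3.1 exists by Proposition 2.2 of Shang and Cheng (2013). Condition (5) holds because $\mu=0$ and $nh^8\to0$. Their remaining rate conditions are

$$\frac{nh^{11/4}}{\log\log n}\to\infty,\qquad n^{1/2}a_n=2h^{5/8}(\log\log n)^{1/2}\to0,\qquad\frac{\log^2n}{h^2}\exp\Big\{-\frac{(nh)^{1/2}}{\log n}\Big\}\to0,$$

all of which hold for $h=n^{-1/5}$.

**Part 2: the limit (4).** Here $M=2n$ and $\mathcal S_i(t,s)=2\int_0^1K_tK_s$, so we must find the limit of $(h/2)\int_0^1K_tK_s$. We use the equivalent kernel of Silverman (1984) and its boundary version:

$$\kappa(x)=\tfrac12e^{-|x|/\sqrt2}\sin\Big(\frac{|x|}{\sqrt2}+\frac\pi4\Big),\qquad\kappa_0(x)=\sqrt2\,e^{-x/\sqrt2}\cos\frac x{\sqrt2}\quad(x\ge0).$$

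Both solve $y''''+y=0$ away from $0$. The function $\kappa$ is twice continuously differentiable, and $\kappa'''$ jumps by $1$ at $0$. Also $\kappa_0''(0)=0$ and $\kappa_0'''(0)=1$.

Put $k_t(u)=h^{-1}\kappa\{(u-t)/h\}$ for $0<t<1$, and $k_t(u)=h^{-1}\kappa_0(|u-t|/h)$ for $t\in\{0,1\}$. Two integrations by parts show that $\langle k_t,f\rangle-f(t)$ is a sum of terms $\pm h^4(k_t''f'-k_t'''f)$, evaluated at the endpoints of $\mathcal T$ other than $t$. For fixed $t$, the derivatives of $k_t$ at those points are exponentially small in $1/h$. On the other hand, $|f|+|f'|\le Ch^{-2}\|f\|$ by (A.1). Hence $\|K_t-k_t\|\to0$.

Since $\int k_t^2\le C/h$, we may replace $K_t$ and $K_s$ by $k_t$ and $k_s$ in the limit. For $t\ne s$, we have $|k_tk_s|\le Ch^{-2}e^{-|t-s|/(\sqrt2h)}$, so $C_Z(t,s)=0$. On the diagonal, a change of variable gives

$$C_Z(t,t)=\frac12\int_{-\infty}^\infty\kappa^2\quad(0<t<1),\qquad C_Z(0,0)=C_Z(1,1)=\frac12\int_0^\infty\kappa_0^2 .$$

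Thus (4) exists for all $t$ and $s$.

**Part 3: there is no weak limit.** Suppose that $\mathbb S_n$ converges weakly to $Z$ in $C[0,1]$. As $\mu_b=\mu=0$, Theorem 3.2 shows that $Z(s)-Z(1/2)$ has the fixed nondegenerate law $N(0,\int\kappa^2)$ for every $s\in(0,1)$ with $s\ne1/2$. But the paths of $Z$ are continuous, so $Z(s)-Z(1/2)\to0$ almost surely as $s\to1/2$. This is a contradiction. ∎
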